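# Information-Theoretic Causal Discovery without a Kolmogorov Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information-theoretic causal discovery states its guarantees in terms of Kolmogorov complexity, but runs on computable scores to which these guarantees need not transfer. We show that the uncomputable oracle can be removed for linear Gaussian and categorical networks with rational parameters. We assume only that the parameters are *autonomous*: none can be computed from the others using a small amount of advice. A polynomial-time algorithm based on greatest common divisors then recovers the fully oriented graph from a single observational distribution. It succeeds with high probability under every prior, unknown and possibly dependent, that leaves a small fraction of the bits of each parameter unpredictable. For Gaussian networks of bounded degree and logarithmic precision, polynomially many samples suffice. We also prove that the usual postulate of algorithmically independent conditionals admits no such result. Under that postulate, every correct oracle solves the halting problem, already for two Gaussian variables.

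## 1 INTRODUCTION

Conditional independences determine a causal graph only up to Markov equivalence. The algorithmic independence of conditionals [Janzing and Schölkopf, 2010] promises to orient the remaining edges without a restrictive model class, by preferring the factorization of least Kolmogorov complexity.

Xu et al. [2025] turn this idea into TOPIC, which builds the graph along a topological order supplied by an oracle. The oracle compares Kolmogorov complexities, so their implementation substitutes a Minimum Description Length (MDL) score. As they note, the outcome then depends on the chosen model class and encoding. This affects the whole approach, since upper bounds on two complexities do not tell us which complexity is smaller.

We therefore ask whether an *algorithm* can have the guarantee that Kolmogorov complexity promises. It should find the causal order however nature chose the mechanisms, provided only that they were not fitted to one another. The uncomputability of complexity does not settle this, because we need only the causal order, and only on distributions that satisfy the postulate.

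We answer the question for linear Gaussian and categorical networks, the two standard families in which Markov equivalent graphs fit the same distributions. The answer depends on the level at which the postulate is stated.

- **Individual parameters.** If no parameter is nearly determined by the others, a polynomial-time algorithm recovers the graph (Theorem 3.2). It needs neither faithfulness, restrictions on noise variances, nor multiple environments.
- **Whole conditionals.** If only the conditionals are independent, orienting one edge is as hard as the halting problem (Theorem 3.4). No algorithm succeeds even when all rows of the probability tables are independent and complex (Theorem 3.5).

## 2 PRELIMINARIES

We begin with the two model classes and the notions of complexity that we need.

### 2.1 Problem Setup

Let $G^*$ be a DAG on $p\ge2$ variables, without hidden confounders. The Markov blanket of a node consists of its parents, its children, and the other parents of its children. Let $d$ be the size of the largest blanket.

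For a nonzero rational $x$ in lowest terms, $\operatorname{num}x$ is the absolute value of its numerator, $\operatorname{den}x$ is its denominator, and $H(x)=\operatorname{num}x\cdot\operatorname{den}x$. It has *precision* $b\ge 2$ if $\operatorname{num}x,\operatorname{den}x\le2^b$. For a vector, $\operatorname{den}$ is the least common denominator. Logarithms are binary.

In the *linear* setting,
$$X_j=\sum_{i\in \mathrm{pa}_j}\beta_{ij}X_i+N_j ,$$
where the noises are centered and uncorrelated, for example independent Gaussians. The parameters are the coefficients $\beta_{ij}\neq0$ and the noise variances $\sigma_j^2>0$, all of precision $b$. The input is the covariance matrix $\Sigma$.

In the *categorical* setting, each variable takes between $2$ and $k$ values, labelled $1,2,\dots$, and
$$P(X_j=y\mid \mathrm{pa}_j=u)=\frac{w_{juy}}{\sum_{y'}w_{juy'}} .$$
The parameters are the weights $w_{juy}\in\{1,\dots,2^b\}$. Every positive rational network has this form for some $b$. The input is the joint table and $b$.

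### 2.2 Information-Theoretic Causal Discovery

We write $K$ for prefix Kolmogorov complexity [Li and Vitányi, 2019], always conditioned on $b$. A categorical distribution or conditional is encoded by its table, and a centered Gaussian one by its coefficients and variances. We often use that, under any fixed condition, fewer than $2^t$ objects have complexity below $t$. Implicit constants may depend on the universal machine and on $k$, but not on $b$, $d$ or $p$.

The algorithmic independence of conditionals states that
$$\sum_jK(P_{X_j\mid \mathrm{pa}_j})\le K(P)+O(1). \tag{1}$$
For two variables, the oracle of Xu et al. [2025] puts $X$ first when
$$\Delta=K(P_Y)+K(P_{X|Y})-K(P_X)-K(P_{Y|X})$$
is positive.

## 3 FRAMEWORK

We now present the algorithm, which we call FRAC, and then show that (1) cannot replace its assumption.

### 3.1 Algorithm

Let $\theta=(\theta_1,\dots,\theta_m)$ be the labelled list of parameters, and let $\theta_{-i}$ be this list with its $i$-th value blanked.

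**Assumption 3.1.** *[Autonomy] For every $i$,*
$$K(\theta_i\mid\theta_{-i},G^*)\ \ge\ \tau:=C\Big(\frac b{\log b}+d+\log p\Big).$$

For a fixed graph, $\tau/b\to0$ as $b\to\infty$. Parameters may thus be highly structured and share almost all of their information. Autonomy also follows from the parameter-wise version of (1) when no parameter is too simple. Indeed, if $\sum_iK(\theta_i\mid G^*)\le K(\theta\mid G^*)+\varepsilon$, then describing $\theta_{-i}$ before $\theta_i$ gives
$$K(\theta_i\mid\theta_{-i},G^*)\ge K(\theta_i\mid G^*)-\varepsilon-O(\log m).$$

FRAC uses a pairwise test $X\prec Y$, defined in Section 4, that never holds in both directions. We say that $X\prec Y$ *given* a set $Z$ if the test holds for the covariance of the residuals after regression on $Z$ (linear setting), or for the table conditioned on all variables in $Z$ being $1$ (categorical setting).

Starting with the set $R$ of all nodes, FRAC repeats three steps until $R$ is empty.

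1. For each $X\in R$, compute the set $B(X)$ of nodes $Y\in R\setminus\{X\}$ that depend on $X$ given $R\setminus\{X,Y\}$. In the linear setting, dependence means nonzero partial covariance.
2. Accept $X$ if $Y\prec X$ given $B(X)\setminus\{Y\}$, for every $Y\in B(X)$.
3. Choose an accepted $X$, assign it the parents $B(X)$, and delete it from $R$. If no node is accepted, report failure.

**Theorem 3.2.** *[DAG Identifiability] There is a constant $C$, depending only on the universal machine and on $k$, such that under Assumption 3.1 FRAC returns $G^*$ in both settings. Its running time is polynomial in the length of its input.*

The proof is in Appendix B.1. We show that exactly the sinks of $G^*[R]$ are accepted. A sink passes the test against each of its parents, and any other node fails against its last child. The reversed deletion order is a topological order, so it supplies every answer that TOPIC requires of its oracle. Kolmogorov complexity appears in the assumption only.

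### 3.2 Unknown Priors

Theorem 3.2 has a consequence that does not mention complexity. We say that a prior on $\theta$ is *$h$-unpredictable* if
$$\mathbb E\big[\max_v\Pr(\theta_i=v\mid\theta_{-i})\big]\le2^{-h}\quad\text{for every }i.$$
Such a prior need not be computable, smooth, or a product.

**Corollary 3.3.** *[Prior-Free Recovery]*

*(i) Under every $h$-unpredictable prior, FRAC returns $G^*$ with probability at least $1-m2^{\tau-h}$.*

*(ii) In the linear Gaussian setting with $b$ and $d$ known, $(p+\log\frac1\eta)\,2^{O((d+1)b)}$ samples suffice to compute $\Sigma$ exactly with probability $1-\eta$.*

*(iii) For fixed $\delta>0$ and $d$, there is a constant $c$ with the following property. If $c\log p\le b=O(\log p)$ and the prior is $\delta b$-unpredictable, a linear Gaussian DAG is recovered with probability at least $1-2/p$, using $\operatorname{poly}(p)$ samples and time.*

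The proof is in Appendix B.2.

### 3.3 Oracle

We now assume only (1), and consider instances on which Kolmogorov complexity gives a clear verdict. A bivariate instance $(P,b)$ is *$c$-decisive for $X\to Y$* if $P$ is a model with graph $X\to Y$ and precision $b$, and
$$K(P_X)+K(P_{Y|X})\le K(P)+c,\qquad K(P_Y)+K(P_{X|Y})\ge K(P)+b/4 .$$
The postulate then holds in the causal direction, and $\Delta\ge b/4-c$. The definition for $Y\to X$ is symmetric.

**Theorem 3.4.** *[Oracle Hardness] There is a constant $c$ such that every function that orients all $c$-decisive Gaussian instances with sufficiently large $b$ correctly computes the halting problem.*

Since the halting problem computes $K$, this is the exact difficulty of the task. In particular, every computable MDL score misorients infinitely many decisive instances, even when given the exact distribution.

One might hope that it is enough to exclude simple mechanisms, or to postulate independence of the rows of each table. Even both together are not enough.

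**Theorem 3.5.** *[Independent Rows] For every algorithm that orients positive rational $2\times2$ tables, there is a constant $c$ such that it errs on a $c$-decisive instance for infinitely many $b$. With $X$ denoting the cause, these instances also satisfy*
$$K(P_X)+K(P_{Y|X=1})+K(P_{Y|X=2})\le K(P)+c,$$
*and each term on the left is at least $b/3$.*

We prove both theorems in Appendix C.

## 4 INSTANTIATION

It remains to define the test $X\prec Y$. For uniformly random parameters, Bayes' rule visibly lengthens fractions. Autonomous parameters, however, can be arranged to produce large cancellations. Our tests use the fact that each cancellation confines several parameters to residue classes. To remain unpredictable within these classes, the parameters must contribute large factors that do not cancel.

### 4.1 Continuous Domain

For a pair with nonzero covariance, let
$$\beta_{\to}=\frac{\operatorname{Cov}(X,Y)}{\operatorname{Var}X},\qquad \beta_{\leftarrow}=\frac{\operatorname{Cov}(X,Y)}{\operatorname{Var}Y},\qquad T=\operatorname{den}(\beta_\to\beta_\leftarrow).$$
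Thus $T$ is the denominator of the squared correlation. We define
$$X\prec Y\iff\gcd(T,\operatorname{den}\beta_\to)<\gcd(T,\operatorname{den}\beta_\leftarrow).$$
If the covariance is zero, neither direction holds. This test does not use $b$.

**Theorem 4.1.** *[Linear Pairs] Let $Y=\beta X+N$ with $N$ uncorrelated with $X$, $\operatorname{Var}X=a$ and $\operatorname{Var}N=s$. Let $\beta\ne0$ and $s>0$ have precision $b$, and let $a$ be any positive rational. If each of $a,\beta,s$ has complexity at least $C_1b/\log b$ given the other two, for a sufficiently large constant $C_1$, then $X\prec Y$.*

We prove this in Appendix A.2. As an example, $(a,\beta,s)=(7/3,\,2/5,\,11/2)$ gives $T=881$ and $\beta_\leftarrow=140/881$, so the test compares $1$ with $881$.

The comparison can be much closer. Fix a modulus $g$, and take pairwise coprime integers $i,j,s\le g2^h$ with $i\equiv j\equiv-s\equiv1\pmod g$. For $a=g^2/i$ and $\beta=j/g$ we get $T=j^2+is$. The test then compares $g$ with $T/g\le2^{2h+1}g$, however large $g$ is.

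**Time Series.** In a stationary structural vector autoregression with acyclic instantaneous effects, the residuals after regression on the past follow our linear model. If its parameters are autonomous, FRAC recovers the instantaneous graph, and hence its coefficient matrix $B_0$. Multiplying the reduced-form lag matrices by $I-B_0$ gives the lagged edges.

### 4.2 Discrete Domain

We call a conditional table *short* if each row is proportional to a vector with entries in $\{1,\dots,2^b\}$. We define $X\prec Y$ to hold if $P_{Y|X}$ is short and, in addition,
$$P_{X|Y}\text{ is not short}\quad\text{or}\quad\operatorname{den}P_X<\operatorname{den}P_Y .$$

**Theorem 4.2.** *[Categorical Pairs] Let $P_X$ be any positive rational distribution, and let $P_{Y|X}$ have weights $w_{xy}\in\{1,\dots,2^b\}$. If each weight has complexity at least $C_2b/\log b$ given $P_X$ and the other weights, for a sufficiently large constant $C_2=C_2(k)$, then $X\prec Y$.*

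We prove this in Appendix A.3. Neither theorem limits the precision of the cause distribution. This is what lets us apply them deep inside a large network.

## 5 RELATED WORK

**Algorithmic Independence.** Janzing and Schölkopf [2010], building on work of Lemeire and Dirkx, formulate (1) and raise the question of decidable replacements for $K$. The closest earlier guarantee that we know is due to Janzing and Steudel [2010]. They show that an additive noise model forces algorithmic dependence in the reverse direction, and note that their argument gives nothing for Gaussians. Lemeire and Janzing [2013] and Lemeire [2016] relate the postulate to faithfulness, and Meek and Chickering [2003] study faithfulness for random parameters of finite precision. The first step of Appendix B.1 uses their idea that an accidental independence constrains the parameters.

**Computable Scores.** MDL scores underlie GLOBE [Mian et al., 2021], TOPIC, and recent bivariate methods [Brogueira and Figueiredo, 2026]. For rational tables, Marx and Vreeken [2022] show that a two-part description agrees in expectation with the postulate. Their model cost is itself a Kolmogorov complexity. Theorem 3.5 shows that no computable cost preserves all of its decisions.

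**Restricted Models and Priors.** Identifiability is known under non-Gaussian noise [Shimizu et al., 2006], nonlinearity [Hoyer et al., 2008], or equal noise variances [Peters and Bühlmann, 2014]. For the last case, Ghoshal and Honorio [2017] obtain polynomial time and sample complexity. Bayesian methods orient edges using a specified prior [Chalupka et al., 2016, Dhir et al., 2024]. For real-valued parameters, no method can work for all independent priors, since suitable Dirichlet and normal-Wishart priors give equivalent graphs the same law on distributions [Geiger and Heckerman, 1997, 2002]. Corollary 3.3 shows that this obstruction disappears at finite precision. We know of no earlier efficient method with such a guarantee in either family.

**Techniques.** Asking one algorithm to work for all sources of sufficient min-entropy is the viewpoint of randomness extraction [Chor and Goldreich, 1988]. Lemma A.1 is a variant of the classical divisor bound. Lemma A.2 is a standard spacing argument, of the kind used by Lenstra [1984]. The final step of Appendix C.1 adapts the classical proof that the compressible strings form a Turing-complete set [Li and Vitányi, 2019].

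## 6 CONCLUSION

For linear and categorical networks, a postulate stated through Kolmogorov complexity can support an efficient and provably correct algorithm. Autonomy of individual parameters is enough for this, while independence of whole conditionals leaves a problem as hard as halting.

**Limitations.** Our results are theoretical, and we report no experiments. FRAC uses the exact arithmetic of the distribution and does not tolerate arbitrary real perturbations. Our constants are not optimized, so the required precision and the exponent in Corollary 3.3(iii) are large. We do not treat hidden confounders or nonlinear continuous mechanisms.

**Future Work.** We do not know whether $b/\log b$ in Assumption 3.1 can be lowered to a power of $\log b$, possibly with a slower algorithm. The optimal sample complexity under unknown priors is also open.

## References

T. Brogueira and M. A. T. Figueiredo. Bivariate causal discovery using rate-distortion MDL: An information dimension approach. arXiv:2604.05829, 2026.

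K. Chalupka, F. Eberhardt, and P. Perona. Estimating causal direction and confounding of two discrete variables. arXiv:1611.01504, 2016.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2), 1988.

A. Dhir, S. Power, and M. van der Wilk. Bivariate causal discovery using Bayesian model selection. *ICML*, 2024.

D. Geiger and D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. *Annals of Statistics*, 25(3), 1997.

D. Geiger and D. Heckerman. Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics*, 30(5), 2002.

A. Ghoshal and J. Honorio. Learning identifiable Gaussian Bayesian networks in polynomial time and sample complexity. *NeurIPS*, 2017.

P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.

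D. Janzing and B. Schölkopf. Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory*, 56(10), 2010.

D. Janzing and B. Steudel. Justifying additive noise model-based causal discovery via algorithmic information theory. *Open Systems and Information Dynamics*, 17(2), 2010.

J. Lemeire. Conditional independencies under the algorithmic independence of conditionals. *JMLR*, 17, 2016.

J. Lemeire and D. Janzing. Replacing causal faithfulness with algorithmic independence of conditionals. *Minds and Machines*, 23(2), 2013.

H. W. Lenstra. Divisors in residue classes. *Mathematics of Computation*, 42, 1984.

M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 4th edition, 2019.

A. Marx and J. Vreeken. Formally justifying MDL-based inference of cause and effect. *AAAI Workshop ITCI*, 2022.

C. Meek and D. M. Chickering. Practically perfect. *UAI*, 2003.

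O. Mian, A. Marx, and J. Vreeken. Discovering fully oriented causal networks. *AAAI*, 2021.

J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101(1), 2014.

S. Shimizu, P. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Xu, S. Mameche, and J. Vreeken. Information-theoretic causal discovery in topological order. *AISTATS*, PMLR 258, 2025.

## A Theory for the Pairwise Tests

Throughout, $\lambda=b/\log b$, the letter $\pi$ denotes a prime, and $\nu_\pi(x)$ is the exponent of $\pi$ in the rational $x$. We say that $\pi$ *occurs* in $x$ if $\nu_\pi(x)\neq0$. A positive integer is *$\Lambda$-smooth* if all its prime factors divide $\Lambda$.

### A.1 Two Counting Lemmas

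**Lemma A.1.** *Fix $c\ge1$ and let $1\le\Lambda\le2^{cb}$. There are at most $2^{O(\lambda)}$ $\Lambda$-smooth integers up to $2^{cb}$. Each therefore has complexity $O(\lambda)$ given $\Lambda$.*

*Proof.* The exponents of the primes up to $\sqrt b$ can be chosen in at most $(cb+1)^{\sqrt b}=2^{O(\lambda)}$ ways. An integer up to $2^{cb}$, including $\Lambda$ itself, has at most $u=\lfloor2c\lambda\rfloor$ prime factors above $\sqrt b$, counted with multiplicity. The remaining factors thus form a multiset of size at most $u$ drawn from at most $u$ primes. There are at most $\binom{2u}u\le4^u$ of these. □

**Lemma A.2.** *Let $x$ be a positive rational with $H(x)\le2^{O(b)}$ and $H(x)$ coprime to $g$. Then*
$$K(x\mid g,\ x\bmod g)\le\log\big(1+8H(x)/g\big)+O(\log b).$$

*Proof.* With $O(\log b)$ bits, specify powers of two $n_0,m_0$ such that $n_0\le\operatorname{num}x<2n_0$ and $m_0\le\operatorname{den}x<2m_0$. If two distinct fractions $n/m$ and $n'/m'$ in these ranges have the same residue, then $g$ divides $nm'-n'm\ne0$. They therefore differ by more than $g/(4m_0^2)$. All such fractions lie in $(0,2n_0/m_0)$, so there are at most $1+8n_0m_0/g$ of them. We describe $x$ by its rank in this list. □

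### A.2 Proof of Theorem 4.1

Put $t=\beta^2a/s$. The squared correlation is $t/(1+t)$, so
$$T=\operatorname{num}t+\operatorname{den}t,\qquad T^2>H(t).$$
Let $g=\gcd(T,\operatorname{den}\beta)\le2^b$ and $g'=\gcd(T,\operatorname{den}\beta_\leftarrow)$. Since $T$ divides $\operatorname{den}\beta\cdot\operatorname{den}\beta_\leftarrow$, we have $T\le gg'$. It is therefore enough to prove
$$H(t)\ge g^4, \tag{2}$$
which gives $T>g^2$ and hence $g'>g$.

As $H$ is submultiplicative and invariant under inversion, $H(a)\le H(t)H(s)H(\beta)^2\le2^{6b}H(t)$. This proves (2) if $H(a)>2^{10b}$. From now on, assume $H(a)\le2^{10b}$.

**Private factors.** For each $\xi$ among $a,\beta,s$, let $\Lambda_\xi$ be the product of $H$ over the other two numbers. Write $\xi=\xi_0\tilde\xi$, where $\xi_0$ carries the sign and all primes dividing $\Lambda_\xi$, and $\tilde\xi>0$ carries the remaining primes. A prime occurring in $\tilde\xi$ occurs in neither of the other two numbers, so it cannot cancel in $t$. Thus
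$$H(t)\ge H(\tilde a)\,H(\tilde\beta)^2\,H(\tilde s). \tag{3}$$

**The primes of $g$ are shared.** Since $g$ divides $\operatorname{num}t+\operatorname{den}t$, no prime of $g$ occurs in $t$, and $t\equiv-1\pmod g$. Every prime of $g$ occurs in $\beta$, so it must also occur in $a$ or $s$. For each of the three choices of $\xi$, the integer $g$ is therefore $\Lambda_\xi$-smooth and coprime to $H(\tilde\xi)$.

**Each private factor is large.** Fix $\xi$ and suppose that the other two numbers are given. By Lemma A.1, $O(\lambda)$ bits specify $g$ and $\xi_0$. Then $t=r\tilde\xi^{\,e}$, where $r$ is a known rational and $e=1,2,-1$ for $\xi=a,\beta,s$ respectively. Both $t$ and $\tilde\xi$ are units modulo $g$, hence so is $r$, and
$$\tilde\xi^{\,e}\equiv-r^{-1}\pmod g .$$
For $e=\pm1$ this determines $\tilde\xi\bmod g$. For $e=2$ it leaves at most $2^{\omega+1}$ residues, where $\omega$ is the number of distinct primes of $g$. Lemma A.1, applied to the $2^\omega$ squarefree divisors of $g$, gives $\omega=O(\lambda)$. By Lemma A.2,
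$$C_1\lambda\le K(\xi\mid\text{the other two})\le\log\big(1+8H(\tilde\xi)/g\big)+O(\lambda).$$
For $C_1$ large enough, this forces $H(\tilde\xi)\ge g$. Inserting the three bounds into (3) proves (2). □

### A.3 Proof of Theorem 4.2

The table $P_{Y|X}$ is short. We may assume that $P_{X|Y}$ is short too, since otherwise $X\prec Y$ by definition.

Write $P_X(x)=A_x/S$, where the positive integers $A_x$ have greatest common divisor $1$ and $S=\sum_xA_x=\operatorname{den}P_X$. Let $s_x=\sum_yw_{xy}$. By Bayes' rule, $A_x$ is proportional to $P(x\mid Y=1)\,s_x/w_{x1}$. Clearing denominators gives $S\le k^22^{(k+1)b}=2^{O(b)}$.

Let $Q=\operatorname{den}P_Y$ and write $Q/S=M/L$ in lowest terms, so that $L$ divides $S$. We must show that $M>L$. Define
$$u_y=S\,P_Y(y)=\sum_x\frac{A_xw_{xy}}{s_x}.$$
The vector $u$ is $L/M$ times the integer vector $QP_Y$. Hence, for all $y$,
$$Mu_y\in\mathbb Z,\qquad\text{and}\qquad\nu_\pi(u_y)\ge\nu_\pi(L)\ \text{ for all }\pi\mid L. \tag{4}$$

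**A lower bound on $M$.** Let $f_x$ be the largest divisor of $s_x$ that is coprime to
$$A_x\cdot\gcd\nolimits_y(w_{xy})\cdot\prod_{x'\ne x}s_{x'}.$$
For $\pi\mid f_x$, choose $y$ with $\pi\nmid w_{xy}$. The $x$-th term of $u_y$ has valuation $-\nu_\pi(f_x)$, and the other terms have nonnegative valuation. By (4), $f_x$ divides $M$. The $f_x$ are pairwise coprime, so
$$M\ge\prod_xf_x. \tag{5}$$

**An upper bound on $L$.** For $y\in\{1,2\}$, let $h_{xy}=\gcd(w_{xy'}:y'\neq y)$. Let $L_{xy}$ be the product of $\pi^{\nu_\pi(L)}$ over the primes $\pi\mid L$ with
$$\pi\nmid A_x\quad\text{and}\quad\nu_\pi(h_{xy})\le\nu_\pi(s_x).$$
A prime $\pi\mid L$ divides $\sum_xA_x$ but not every $A_x$. So there are at least two values $x$ with $\pi\nmid A_x$. For each of them, $\gcd(h_{x1},h_{x2})$ divides $s_x$, so the second condition holds for at least one $y\in\{1,2\}$. Consequently,
$$L^2\le\prod_xL_{x1}L_{x2}. \tag{6}$$

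**Comparing the bounds.** We claim that $f_x>L_{xy}$ for every $x$ and every $y\in\{1,2\}$. Fix $x,y$, and suppose that $P_X$ and all weights except $w_{xy}$ are given. These determine
$$\Lambda=S\,A_x\,h_{xy}\prod_{x'\ne x}s_{x'}\le2^{O(b)}.$$
Let $g$ be the largest $\Lambda$-smooth divisor of $s_x$. The greatest common divisor of row $x$ divides $h_{xy}$, so $s_x/g$ divides $f_x$. By Lemma A.1, $O(\lambda)$ bits specify $g$ and $L_{xy}$.

For a positive integer $w'$, let $s'$ and $u'$ be the values of $s_x$ and $u$ after replacing $w_{xy}$ by $w'$. Call $w'$ a *candidate* if

- the largest $\Lambda$-smooth divisor of $s'$ is $g$, and
- $\nu_\pi(u'_{y'})\ge\nu_\pi(L_{xy})$ for all $y'$ and all $\pi\mid L_{xy}$.

This property is decidable from the information given so far, and $w_{xy}$ is a candidate by (4). For any candidate and any $y'\ne y$,
$$u_{y'}-u'_{y'}=\frac{A_xw_{xy'}\,(w'-w_{xy})}{s_xs'} .$$
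For $\pi\mid L_{xy}$, choose $y'\ne y$ with $\nu_\pi(w_{xy'})=\nu_\pi(h_{xy})$. Since $\pi\mid\Lambda$, we have $\nu_\pi(s_x)=\nu_\pi(s')=\nu_\pi(g)$. Using $\pi\nmid A_x$, we obtain
$$\nu_\pi(w'-w_{xy})\ge\nu_\pi(L_{xy})+2\nu_\pi(g)-\nu_\pi(h_{xy})\ge\nu_\pi(gL_{xy}).$$
In addition, $g$ divides $s'-s_x=w'-w_{xy}$, which covers all other primes. Every candidate is therefore congruent to $w_{xy}$ modulo $gL_{xy}$.

In increasing order, the rank of $w_{xy}$ among the candidates is thus at most $1+s_x/(gL_{xy})\le1+f_x/L_{xy}$. It follows that
$$C_2\lambda\le\log(1+f_x/L_{xy})+O(\lambda),$$
which proves the claim when $C_2$ is large enough. By (5) and (6),
$$M^2\ge\prod_xf_x^2>\prod_xL_{x1}L_{x2}\ge L^2.\qquad\square$$

## B Theory for the Algorithm

### B.1 Proof of the Graph Identifiability Theorem 3.2

Let $\ell=d+\log p$. Suppose inductively that $R$ is closed under taking parents. Its variables then follow the model on $G^*[R]$, with unchanged parameters. Given $G^*$, a node $X$ and the set of its children in $R$ can be specified with $O(\ell)$ bits. This also specifies the blanket of $X$ in $G^*[R]$.

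**The set $B(X)$ is the blanket.** In the linear setting, the inverse covariance matrix of $R$ is
$$\Theta=\sum_{j\in R}v_jv_j^\top/\sigma_j^2, \tag{7}$$
where $v_j$ has entry $1$ at $j$, entry $-\beta_{ij}$ at each parent $i$, and zeros elsewhere. Only $X$ and its children in $R$ contribute to $\Theta_{XY}$. If $Y$ is outside the blanket, all contributions vanish. Otherwise some node $j$ contributes a nonzero term. The equation $\Theta_{XY}=0$ would then determine $\sigma_j^2$ from the other parameters and $O(\ell)$ bits, contradicting autonomy.

In the categorical setting, the factorization shows that nodes outside the blanket are not in $B(X)$. Let $Y$ be in the blanket. Then some $j\in R$ has $X,Y\in\{j\}\cup\mathrm{pa}_j$. Consider the odds ratio of $X$ and $Y$ on the values $\{1,2\}$, with all other variables of $R$ set to $1$. It involves only the tables of $X$ and its children in $R$.

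Let $w$ be the weight in the table of $j$ that corresponds to $X=Y=2$, with all other variables equal to $1$. If $j\in\{X,Y\}$, the odds ratio is proportional to $w$. Otherwise it is proportional to $w/(w+r)$, where $r>0$ is the sum of the other weights in that row. In both cases it is strictly increasing in $w$. Conditional independence would make it equal to $1$ and so determine $w$ from the other parameters and $O(\ell)$ bits. This again contradicts autonomy.

**True edges pass the test.** Let $U\to V$ be an edge. Let $Z$ be a set of non-descendants of $V$ that excludes $U,V$ and contains $\mathrm{pa}_V\setminus\{U\}$. Suppose that $(U,V,Z)$ can be specified with $O(\ell)$ bits given $G^*$. We claim that $U\prec V$ given $Z$.

In the categorical setting, the conditional of $V$ given $U$ and $Z=1$ consists of rows of the table of $V$. The distribution $P_{U\mid Z=1}$ is computable from the parameters outside that table. Each weight in these rows therefore has complexity at least $\tau-O(\ell)$ given $P_{U|Z=1}$ and the other weights in these rows. For $C$ large enough, Theorem 4.2 applies.

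In the linear setting, the residuals after regression on $Z$ form a pair with
$$\beta=\beta_{UV},\qquad s=\sigma_V^2,\qquad a=\det\Sigma_{Z\cup\{U\}}\big/\det\Sigma_Z .$$
The number $a$ does not depend on the parameters of $V$. Hence $K(\beta\mid a,s)$ and $K(s\mid a,\beta)$ are at least $\tau-O(\ell)$.

To treat $a$, regard it as a function of the noise variances. It is positive and homogeneous of degree one. By Euler's identity, its derivative in some $\sigma_j^2$ is nonzero at the true parameters, and necessarily $j\ne V$. Changing $\sigma_j^2$ changes $\Sigma$ by a multiple of a fixed rank-one matrix, so both determinants are affine in $\sigma_j^2$. Thus $a$ is a nonconstant ratio of affine functions of $\sigma_j^2$, and is injective in it. We can therefore recover $\sigma_j^2$ from $a$, the other parameters and $O(\ell)$ bits. The other parameters include $\beta$ and $s$, so $K(a\mid\beta,s)\ge\tau-O(\ell)$. For $C$ large enough, Theorem 4.1 applies.

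**Exactly the sinks are accepted.** If $X$ is a sink of $G^*[R]$, then $B(X)=\mathrm{pa}_X$. The claim gives $Y\prec X$ given $B(X)\setminus\{Y\}$ for every parent $Y$. So $X$ is accepted, with its true parents.

If $X$ is not a sink, fix a topological order and let $Y$ be the last child of $X$ in $R$. The set $Z=B(X)\setminus\{Y\}$ consists of parents of $X$, earlier children of $X$, and parents of children of $X$. All of them precede $Y$, and they include $\mathrm{pa}_Y\setminus\{X\}$. The claim gives $X\prec Y$ given $Z$. Hence $Y\prec X$ fails and $X$ is rejected.

A sink always exists, and deleting it keeps $R$ closed under taking parents. By induction, FRAC returns $G^*$. It performs $O(p^3)$ dependence checks and pairwise tests. Each uses exact linear algebra or sums over the input table, together with Euclid's algorithm, and takes polynomial time. □

### B.2 Proof of Corollary 3.3

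(i) For each $i$ and each value of $\theta_{-i}$, fewer than $2^\tau$ values of $\theta_i$ violate Assumption 3.1. A violation at $i$ thus has probability at most $2^{\tau-h}$. Take a union bound and apply Theorem 3.2.

(ii) By (7), each entry of $\Theta=\Sigma^{-1}$ is a sum of at most $d+1$ rationals of precision $3b$. Its denominator is at most $D=2^{3b(d+1)}$, and its absolute value is at most $(d+1)2^{3b}$.

Let $\hat\Sigma$ be the empirical second-moment matrix of $n$ samples. Then $W=\Theta^{1/2}\hat\Sigma\Theta^{1/2}$ is the corresponding matrix for standard Gaussian vectors. For $\epsilon\le1/2$, we have $\|W-I\|\le\epsilon$ with probability $1-\eta$ once $n\ge c'(p+\log\frac1\eta)/\epsilon^2$, where $c'$ is an absolute constant [Vershynin, 2018, Theorem 4.6.1]. On this event, the identity $\hat\Sigma^{-1}-\Theta=\Theta^{1/2}(W^{-1}-I)\Theta^{1/2}$ gives
$$\big|(\hat\Sigma^{-1}-\Theta)_{ij}\big|\le2\epsilon\sqrt{\Theta_{ii}\Theta_{jj}} .$$
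Some $\epsilon=2^{-O((d+1)b)}$ makes this smaller than $1/(2D^2)$. Distinct fractions with denominators at most $D$ differ by at least $1/D^2$. Rounding by continued fractions therefore recovers $\Theta$, and hence $\Sigma$.

(iii) Here $m\le p^2$. If $c$ is large enough, then $b\ge c\log p$ implies $\tau+3\log p\le\delta b$. The failure probability in (i) is then at most $1/p$. Apply (ii) with $\eta=1/p$. □

## C Theory for the Oracle

### C.1 Proof of Theorem 3.4

Let $b=2n+1$. For integers $1\le i\le2^n<v\le2^{n+1}$, let $P$ be the centered Gaussian with inverse covariance
$$\begin{pmatrix}1/i&-1\\-1&v\end{pmatrix}.$$
Its two factorizations, both of precision $b$, are
$$X\sim\mathcal N\Big(0,\frac{iv}{v-i}\Big),\quad Y\mid X\sim\mathcal N\Big(\frac Xv,\frac1v\Big),$$
$$Y\sim\mathcal N\Big(0,\frac1{v-i}\Big),\quad X\mid Y\sim\mathcal N(iY,\,i).$$
Up to additive constants, $K(P)=K(i,v)$, $K(P_{Y|X})=K(v)$, $K(P_Y)=K(v-i)$ and $K(P_{X|Y})=K(i)$. The last three are at most $n+O(1)$.

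**Incompressible pairs point from $Y$ to $X$.** Suppose that $K(i,v)\ge2n-3$. Then $K(P_Y)+K(P_{X|Y})\le K(P)+O(1)$, and $K(v)\ge n-O(1)$.

Let $e=\gcd(i,v)$. Describing $e$, $i/e$ and $v/e$ gives $K(i,v)\le\frac32\log e+2(n-\log e)+O(1)$, so $e=O(1)$. Since $\gcd(iv,v-i)$ divides $e^2$, the variance of $X$ and $O(1)$ further bits determine $iv$ and $v-i$, and hence $(i,v)$. Therefore
$$K(P_X)+K(P_{Y|X})\ge K(P)+n-O(1).$$
For large $n$, the instance is $O(1)$-decisive for $Y\to X$.

**Pairs with simple $v$ point from $X$ to $Y$.** Suppose that $K(v)\le c_0$, for a constant $c_0$ fixed below, and that $K(i)\ge n-2$. Then $K(P_X)+K(P_{Y|X})\le K(P)+O(1)$ and $K(P)\le n+O(1)$. Also $K(v-i)\ge K(i)-O(1)$, so
$$K(P_Y)+K(P_{X|Y})\ge K(P)+n-O(1).$$
For large $n$, the instance is $O(1)$-decisive for $X\to Y$. Choose $c$ large enough for both cases.

**The reduction.** Let $F$ be a function as in the theorem. We decide whether the $n$-th Turing machine halts, for all sufficiently large $n$. The finitely many other answers can be built into the procedure.

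Let $\mathcal D$ be the set of pairs with $K(i,v)<2n-3$. It contains less than one eighth of all pairs and can be enumerated given $n$. Let $\mathcal D_t$ be the part enumerated within $t$ steps. Using $F$, compute the set $E$ of pairs that $F$ orients as $X\to Y$. By the first case, $E\subseteq\mathcal D$, so we can find $t$ with $E\subseteq\mathcal D_t$. We claim that if machine $n$ halts, it does so within $t$ steps.

Suppose that it halts after $t'>t$ steps. Let $v$ be the least value for which at most one eighth of all $i$ satisfy $(i,v)\in\mathcal D_{t'}$. One fixed program computes $v$ from $b$, by first running machine $n$ to obtain $t'$. So $K(v)\le c_0$ for a constant $c_0$ that depends on neither $n$ nor $F$.

Less than one quarter of all $i$ have $K(i)<n-2$. Hence some $i$ has $K(i)\ge n-2$ and $(i,v)\notin\mathcal D_{t'}$. By the second case, $(i,v)\in E\subseteq\mathcal D_{t'}$, which is a contradiction. □

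### C.2 Proof of Theorem 3.5

Let $b=5n+1$ with $n$ large. Constants in this proof may depend on the algorithm. Let $\mathcal R$ be the set of coprime pairs in $\{1,\dots,2^n\}^2$. It contains more than half of all pairs, since $\sum_\pi\pi^{-2}<1/2$.

Independently and uniformly, draw $r,t\in\mathcal R$ and a $2\times2$ matrix $M$ with entries in $\{1,\dots,2^{3n}\}$. Set
$$P(x,y)\propto r_xM_{xy}t_y .$$
The algorithm gives one of its two answers with probability at least $1/2$. The construction is symmetric in $X$ and $Y$, so we may assume that this answer is $Y\to X$.

Put $s=Mt$. Then $P_X$ has weights $r_xs_x$ and $P_{Y|X}$ has weights $M_{xy}t_y$, all at most $2^b$. Let $\mathcal F_x$ be the set of possible rows $M_x$ with $M_x\cdot t=s_x$. Call an outcome *good* if the algorithm answers $Y\to X$ and, for all $x,y$,
$$\det M\ne0,\qquad|\mathcal F_x|\ge2^{2n}/n,\qquad\gcd(r_1M_{1y},r_2M_{2y})\le n^3 .$$

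The first condition fails with probability at most $2^{-3n}$. Given $t$, the $2^{6n}$ possible rows yield at most $2^{4n+1}$ values of $s_x$. So the second condition fails with probability at most $2/n$ for each $x$. For the third, the greatest common divisor divides
$$\gcd(r_1,M_{2y})\,\gcd(M_{1y},r_2)\,\gcd(M_{1y},M_{2y}).$$
Each factor exceeds $n$ with probability at most $2\sum_{e>n}e^{-2}\le2/n$. For large $n$, an outcome is thus good with probability at least $1/3$.

Fix the first value of $(t,s)$ conditional on which this probability is at least $1/3$. It is computable from $b$, so it has complexity $O(1)$. Conditional on it, $(r,M_1,M_2)$ is uniform on $\mathcal R\times\mathcal F_1\times\mathcal F_2$. By counting, some good triple has
$$K(r,M_1,M_2)\ge\log|\mathcal R|+\log|\mathcal F_1|+\log|\mathcal F_2|-2 .$$
We take the corresponding table $P$.

**Causal direction.** Given $(t,s)$, the distribution $P_X$ and the coprime pair $r$ determine each other. So do $P_{Y|X=x}$ and $M_x$. Hence
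$$K(P)\ge\log|\mathcal R|+\log|\mathcal F_1|+\log|\mathcal F_2|-O(1),$$
while $K(P_X)\le\log|\mathcal R|+O(1)$ and $K(P_{Y|X=x})\le\log|\mathcal F_x|+O(1)$. This proves the displayed inequality of the theorem, and with it $K(P_X)+K(P_{Y|X})\le K(P)+O(1)$. By subadditivity, the three upper bounds are tight up to constants. Each of the three complexities is therefore at least $2n-O(\log n)\ge b/3$.

**Anti-causal direction.** The table $P_{X|Y}$ and the two column greatest common divisors, each at most $n^3$, determine all products $r_xM_{xy}$. Together with $t$, these determine $P$. So $K(P_{X|Y})\ge K(P)-O(\log n)$.

Since $\det M\ne0$, the pair $(P_Y,P_{Y|X})$ also determines $P$. So $K(P_Y)\ge K(P)-K(P_{Y|X})-O(1)\ge2n-O(1)$. Adding the two bounds gives
$$K(P_Y)+K(P_{X|Y})\ge K(P)+2n-O(\log n)\ge K(P)+b/4 .$$
The instance is $O(1)$-decisive for $X\to Y$, but the algorithm answers $Y\to X$. □
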